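\documentclass[11pt, a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\def\P{{\mathbb P}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Ind}{\mathbf 1}

\title{Dispersive monotonicity in Wiener disorder detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a drift change of a Brownian motion becomes harder to detect when the prior distribution of its time is spread out. The minimal Bayes' risk turns out to be monotone in the dispersive order, for all models with disorder magnitudes in $[l,r]\subset(0,\infty)$, if and only if $r\le\frac32 l$. In this range we obtain a necessary and sufficient comparison criterion for time-dependent disorder intensities, and we show that monotone intensities have monotone stopping boundaries.
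\end{abstract}

\section{Introduction}

In the Wiener disorder problem, a process
\[
Y_t=B(t-\Theta)^++W_t
\]
is monitored, where the Brownian motion $W$ is independent of the disorder time $\Theta$ and the disorder magnitude $B$. Given a delay cost $c>0$, the difficulty of the problem is measured by the minimal Bayes' risk
\begin{equation}\label{E:V}
V(\Theta,B)=\inf_\tau\big\{\P(\tau<\Theta)+c\,\E[(\tau-\Theta)^+]\big\},
\end{equation}
the infimum being over stopping times of $Y$. Shiryaev's solution \cite[Chapter 4]{S78} covers a constant $B$ and an exponential $\Theta$.

Ekstr\"om and Vaicenavicius \cite{EV} allow random magnitudes and time-dependent disorder intensities. For a known magnitude, they prove that a constant intensity gives a smaller risk than any intensity below it \cite[Theorem 3.2]{EV}. They expect the same of any two ordered intensities, and they point out that their argument does not readily extend to random magnitudes \cite[Remark 3.1]{EV}.

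Raising a constant intensity makes the disorder both earlier and more predictable. Since $V$ is invariant under translations of $\Theta$, only the second effect should matter. We therefore ask for \textbf{dispersive monotonicity}: does the risk increase when the quantiles of $\Theta$ are moved further apart? This is unclear even for the dilation $\Theta\mapsto k\Theta$, $k>1$. That dilation amounts to multiplying $c$ by $k$ and $B$ by $\sqrt k$, and these changes act in opposite directions by \cite[Theorem 3.1]{EV}.

The answer depends on how well the magnitude is known. Dispersive monotonicity holds for all priors if $B$ is known up to a factor $3/2$ (Theorem~\ref{T:main}), and \textbf{the constant $3/2$ is sharp} (Theorem~\ref{T:sharp}). Some restriction is needed even when $B$ is independent of $\Theta$ (Theorem~\ref{T:indep}). As a consequence, intensities are to be compared at equal quantiles (Theorem~\ref{T:int}). The comparison at equal times expected in \cite{EV} holds when one of the intensities is non-increasing, but it is false in general.

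Besides \cite{EV}, the closest earlier result known to us is \cite[Theorem 11]{K}, which compares discrete phase-type priors through an ordering of their transition matrices. For the dispersive order, see \cite[Section 3.B]{SS}. It is used in \cite{Le} to compare location experiments, where it orders the noise rather than the prior. Stopping problems with a uniformly distributed disorder time are solved in \cite{SZ}, and general sufficient conditions for monotone stopping boundaries are given in \cite{M}.

\section{Model formulation}

A \emph{model} is the joint law of $(\Theta,B)$ on $[0,\infty)\times(0,\infty)$. Dependence is allowed, as in \cite{EV}, where $B$ has one law $\mu^0$ on $\{\Theta=0\}$ and another law $\mu^1$ on $\{\Theta>0\}$. The cost $c$ is constant, and a constant volatility is absorbed in $B$.

We write $(\Theta_1,B)\preceq(\Theta_2,B)$ if the two models can be realised with the same $B$ and with $\Theta_i=q_i(\xi)$, where $\xi$ is uniform on $(0,1)$ and
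\[
q_1\ \text{ and }\ q_2-q_1\ \text{ are non-decreasing.}
\]
When $B$ is independent of $\xi$, this is the usual dispersive order. The relation also holds whenever $\Theta_2=\varphi(\Theta_1)$ with $\varphi(t)-t$ non-decreasing.

\begin{lemma}[Continuity in the model]\label{L:cont}
If $(\Theta_k,B_k)\to(\Theta,B)$ in probability, then $V(\Theta_k,B_k)\to V(\Theta,B)$.
\end{lemma}

\begin{proof}
Take two models on one space, with signals $X_t=B\Ind_{\{\Theta\le t\}}$ and $X'_t=B'\Ind_{\{\Theta'\le t\}}$. Given the signals, the laws of the observations on $[0,M]$ differ in total variation by at most $1\wedge\|X-X'\|_{L^2[0,M]}$. Turning a rule $\tau$ for the first model into the rule $(\tau\wedge M)+\delta$ for the second, we get
\begin{align*}
V(\Theta',B')\le{}& V(\Theta,B)+\P(\Theta>M)+2c\delta\\
&+(1+c(M+\delta))\big(\P(|\Theta-\Theta'|>\delta)+\E[1\wedge\|X-X'\|_{L^2[0,M]}]\big).
\end{align*}
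Apply this in both directions, let $k\to\infty$, and then let $\delta\to0$ and $M\to\infty$.
\end{proof}

\subsection{Filtering equations}

Let $B$ take values $b_1<\dots<b_n$, and put $b=(b_1,\dots,b_n)$. Products, quotients, exponentials and inequalities of vectors are taken coordinatewise. A dot denotes the scalar product, and $|z|=\sum_iz_i$. Under $\P_\beta$, the process $Y$ is a Brownian motion with drift $\beta$. Put $\bar F(t)=\P(\Theta>t)$ and
\[
L_t=e^{bY_t-b^2t/2},\qquad Z^i_t=\int_{[0,t]}\frac{L^i_t}{L^i_\theta}\,\P(\Theta\in\mathrm d\theta,\,B=b_i).
\]
Conditioning on $(\Theta,B)$ and using Girsanov's theorem gives the standard representation (compare \cite{BDK})
\begin{equation}\label{E:Z}
V(\Theta,B)=\inf_\tau\E_0\Big[\bar F(\tau)+c\int_0^\tau|Z_t|\ud t\Big].
\end{equation}

\subsection{Markovian embedding}\label{S:emb}

Suppose in addition that $\Theta$ takes finitely many values $t_1<\dots<t_J$. Let $a_j$ be the vector with coordinates $\P(\Theta=t_j,B=b_i)$. For $t\le s\le t_J$ and $z\ge0$, define
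\begin{align*}
Z^{t,z}_s&=z\frac{L_s}{L_t}+\sum_{t<t_j\le s}a_j\frac{L_s}{L_{t_j}},\\
U(t,z)&=\inf_{t\le\tau\le t_J}\E_0\Big[\bar F(\tau)+c\int_t^\tau|Z^{t,z}_s|\ud s\Big].
\end{align*}
Then $V(\Theta,B)=U(t_1,a_1)$. The function $U$ is bounded, is concave, non-decreasing and Lipschitz in $z$, and is continuous in $t$ on each $[t_{j-1},t_j)$. In particular, the stopping set
\[
\mathcal D_t=\{z:U(t,z)=\bar F(t)\}
\]
is an upper set.

We use the following fact from optimal stopping theory \cite{EK}. If a c\`adl\`ag cost process on a compact subinterval of $[0,\infty]$ jumps only downwards and has an integrable bound, then it is optimal to stop when it first meets its value process. Thus $\tau^{t,z}=\inf\{s\ge t:Z^{t,z}_s\in\mathcal D_s\}$ is optimal.

Introduce the mean run lengths
\[
D_i(t,z)=\E_{b_i}[\tau^{t,z}-t],\qquad D=(D_1,\dots,D_n).
\]
Using the rule $\tau^{t,z}$ from another starting point $z'$ shows that $cD$ is a supergradient:
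\begin{equation}\label{E:super}
U(t,z')\le U(t,z)+c\,D(t,z)\cdot(z'-z).
\end{equation}
Increasing $z$, or increasing all increments of $Y$, increases $Z^{t,z}$ and so decreases $\tau^{t,z}$. Hence $D_1\ge\dots\ge D_n$. Also, for $z\le z'$ and $\sigma=\tau^{t,z'}$, the strong Markov property gives
\begin{equation}\label{E:diff}
D_i(t,z)-D_i(t,z')=\E_{b_i}\big[D_i(\sigma,Z^{t,z}_\sigma)\big]
=\E_0\Big[\frac{L^i_\sigma}{L^i_t}D_i(\sigma,Z^{t,z}_\sigma)\Big].
\end{equation}

\section{Value dependence on the disorder time}

\subsection{Monotonicity in the dispersive order}

\begin{theorem}[Dispersive monotonicity]\label{T:main}
Assume that $l\le B\le\frac32l$ for some $l>0$. If $(\Theta_1,B)\preceq(\Theta_2,B)$, then $V(\Theta_1,B)\le V(\Theta_2,B)$ for every $c>0$.
\end{theorem}

\begin{proof}
Round $\xi$ to the midpoint $\xi_N$ of its cell in a grid of mesh $1/N$, replace $\Theta_i$ by $q_i(\xi_N)+\xi_N/N$, and discretise $B$. By Lemma~\ref{L:cont}, we may thus assume that both models are as in Section~\ref{S:emb}, with
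\[
l=b_1,\qquad r:=b_n<\tfrac32l.
\]
They have the same vectors $a_j$, and each gap $t_j-t_{j-1}$ is at least as long in the second model as in the first. Below, $U$ and $D$ refer to the first model. By continuity, it suffices to consider strictly positive $z$.

Call a bounded Lipschitz function $g$ \emph{subharmonic} if
\[
g(z)\le P_hg(z):=\E_0[g(zL_h)]+c|z|h\qquad\text{for all $z$ and all $h\ge0$.}
\]
This says that an extra period of observation, in which no new disorder can occur, is never worth its delay cost.

\medskip\noindent\emph{Step 1: induction over the gaps.} Steps 2--4 will prove the following claim.
\begin{quote}
$(*)$ If $U(t,\cdot)$ is subharmonic for all $t\in I:=[t_j,t_J]$, then $g_j:=U(t_j,\cdot+a_j)$ is subharmonic.
\end{quote}
The hypothesis holds for $j=J$, since $U(t_J,\cdot)=0$. Suppose that it holds for some $j\ge2$. Put $k=\bar F(t_{j-1})$ and
\[
S_hg(z)=\inf_{\tau\le h}\E_0\Big[c\int_0^\tau|zL_s|\ud s+k\Ind_{\{\tau<h\}}+g(zL_h)\Ind_{\{\tau=h\}}\Big].
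\]
By dynamic programming, $(S_h)$ is an order-preserving semigroup on the Lipschitz functions with values in $[0,k]$, and $U(t,\cdot)=S_{t_j-t}g_j$ for $t\in[t_{j-1},t_j)$.

By $(*)$, the process $g_j(zL_s)+c\int_0^s|zL_v|\ud v$ is a submartingale. Since $g_j\le k$, optional sampling gives $S_hg_j\ge g_j$. Therefore
\begin{equation}\label{E:semi}
S_Tg_j\le S_TS_hg_j=S_hS_Tg_j\le P_hS_Tg_j .
\end{equation}
So the hypothesis of $(*)$ holds for $j-1$, and by induction for all $j$.

The first inequality in \eqref{E:semi} also shows that $S_Tg_j$ is non-decreasing in $T$. Hence $\tilde g\ge g_j$ and $\tilde T\ge T$ imply $S_{\tilde T}\tilde g\ge S_Tg_j$. Working backwards from the last atom, we find that the value function of the second model at its $j$th atom dominates $U(t_j,\cdot)$. The case $j=1$ is the theorem.

It remains to prove $(*)$. Assume its hypothesis, and let all times lie in $I$.

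\medskip\noindent\emph{Step 2: an estimate near the stopping set.} We show that
\begin{equation}\label{E:near}
y\ge0,\quad ze^{by}\in\mathcal D_t\qquad\Longrightarrow\qquad bz\cdot D(t,z)\le2|z|\,ye^{ry}.
\end{equation}
Let $\psi(v)=U(t,ze^{bv})$. Since $U(t,\cdot)$ is subharmonic and non-decreasing, and $L_h\le e^{bY_h}$, we have
\[
\psi(v)\le\E_0[\psi(v+Y_h)]+c|ze^{bv}|h.
\]
Thus $\psi''\ge-2c|ze^{bv}|$ in the sense of distributions, so $\psi$ is locally semiconvex. By \eqref{E:super}, it is touched from above by a smooth function at every point. It is therefore differentiable, with $\psi'(v)=c\,bze^{bv}\cdot D(t,ze^{bv})$. As $\psi'(y)=0$, integrating $\psi''$ over $[0,y]$ gives \eqref{E:near}.

\medskip\noindent\emph{Step 3: comparison of the mean run lengths.} We show that
\begin{equation}\label{E:ratio}
b_iD_i\le2b_kD_k\qquad\text{for all }i,k.
\end{equation}
Let $K_i\in[0,\infty]$ be the supremum of $\big(D_i(t,z)-D_i(t,ze^{by})\big)/y$ over $t\in I$, $z$ and $y>0$. We need two facts:
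\begin{gather}
D_i\le Cb_kD_k\ \text{ everywhere, for all $k$}\quad\Longrightarrow\quad K_i\le2C,\label{E:A}\\
K_i<\infty\quad\Longrightarrow\quad|D_i-D_k|\le|b_i-b_k|\,K_iD_k.\label{E:B}
\end{gather}

For \eqref{E:A}, let $\sigma=\tau^{t,ze^{by}}$. Then $Z^{t,z}_\sigma e^{by}\ge Z^{t,ze^{by}}_\sigma\in\mathcal D_\sigma$, so \eqref{E:near} yields $D_i(\sigma,Z^{t,z}_\sigma)\le2Cye^{ry}$. By \eqref{E:diff}, the same bound holds for $D_i(t,z)-D_i(t,ze^{by})$. Subdividing $[0,y]$ removes the factor $e^{ry}$.

For \eqref{E:B}, let $\chi(s)$ be the mean of $\tau^{t,z}-t$ when $Y$ has drift $b_k$ up to time $s$ and drift $b_i$ afterwards. Then $\chi(t)=D_i(t,z)$ and $\chi(t_J)=D_k(t,z)$. Take $s<s'$ with no atom in $(s,s')$, and put $\delta=|b_i-b_k|(s'-s)$. If the drift on $[s,s']$ is changed from $b_i$ to $b_k$, the new process $Z^{s,w}$ lies between the old processes started from $we^{-b\delta}$ and $we^{b\delta}$. Its mean run length thus differs from $D_i(s,w)$ by at most $K_i\delta$. Conditioning at time $s$ gives
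\[
|\chi(s')-\chi(s)|\le K_i|b_i-b_k|(s'-s)\,\P_{b_k}(\tau^{t,z}>s).
\]
Summing over partitions that contain the atoms, with mesh tending to zero, proves \eqref{E:B}.

Now $D_n\le D_k\le b_kD_k/l$, so $K_n\le2/l$ by \eqref{E:A}. Then \eqref{E:B} gives $D_n\ge(3-2r/l)D_k$, and $3-2r/l>0$. Hence there is a least finite $\kappa\ge1$ such that $b_iD_i\le\kappa b_kD_k$ everywhere, for all $i,k$. By \eqref{E:A} again, $K_i\le2\kappa/b_i$.

If $i\ge k$, then $b_iD_i\le\frac32b_kD_k$. If $i<k$, then $b_i/b_k\ge\frac23$, and \eqref{E:B} gives
\[
b_iD_i\le\big(b_i+2\kappa(b_k-b_i)\big)D_k\le\tfrac23(1+\kappa)\,b_kD_k.
\]
Thus $\kappa\le\max\{\frac32,\frac23(1+\kappa)\}$, which forces $\kappa\le2$.

\medskip\noindent\emph{Step 4: observing a part of the mass.} Let $0\le x\le z$ and $\theta=\sqrt{|x|/|z|}$. Every non-negative vector $D$ satisfying \eqref{E:ratio} obeys
\begin{equation}\label{E:cone}
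bx\cdot D\le\frac{2|x|}{2|x|+|z-x|}\;bz\cdot D\le\theta\;bz\cdot D,
\end{equation}
because $|x|+|z|\ge2\sqrt{|x||z|}$.

Suppose that $z+\varepsilon bx\in\mathcal D_t$ for some $\varepsilon>0$. By \eqref{E:super} at the point $z+\varepsilon\theta bz$, and by \eqref{E:cone},
\[
U(t,z+\varepsilon bx)\le U(t,z+\varepsilon\theta bz)\le U(t,ze^{b\varepsilon\theta}).
\]
So $ze^{b\varepsilon\theta}\in\mathcal D_t$. Applying \eqref{E:cone} once more, and then \eqref{E:near}, we obtain
\begin{equation}\label{E:near2}
bx\cdot D(t,z)\le2\varepsilon e^{r\varepsilon}\theta^2|z|=2\varepsilon e^{r\varepsilon}|x|.
\end{equation}

For arbitrary $0\le x\le z$, let $\sigma=\tau^{t,z+\varepsilon bx}$ and $X=xL_\sigma/L_t$. Then $X\le Z^{t,z}_\sigma$, $Z^{t,z}_\sigma+\varepsilon bX\in\mathcal D_\sigma$ and $\E_0|X|=|x|$. By \eqref{E:diff} and \eqref{E:near2},
\begin{equation}\label{E:second}
bx\cdot\big(D(t,z)-D(t,z+\varepsilon bx)\big)=\E_0\big[bX\cdot D(\sigma,Z^{t,z}_\sigma)\big]\le2\varepsilon e^{r\varepsilon}|x|.
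\end{equation}

Now fix $x>0$. For small $v>0$, apply \eqref{E:second} with $x+a_j-vbx$, $(1-rv)x$ and $2v/(1-rv)$ in place of $z$, $x$ and $\varepsilon$. This gives
\[
bx\cdot\big(D(t_j,x+a_j-vbx)-D(t_j,x+a_j+vbx)\big)\le4v|x|(1+O(v)),
\]
uniformly in $x$. Integrating over $v\in[0,\varepsilon]$ and using \eqref{E:super}, we get
\[
g_j(x)\le\tfrac12\big(g_j(x+\varepsilon bx)+g_j(x-\varepsilon bx)\big)+c|x|\varepsilon^2(1+O(\varepsilon)).
\]
Iterate this $N$ times with $\varepsilon^2=h/N$. With independent symmetric signs $\omega_i$, the result is
\[
g_j(x)\le\E\Big[g_j\Big(x\prod_{i=1}^N(1+\varepsilon\omega_ib)\Big)\Big]+c|x|h(1+O(\varepsilon)).
\]
By the central limit theorem, the product converges in law to $L_h$ under $\P_0$. Hence $g_j\le P_hg_j$, which proves $(*)$.
\end{proof}

For example, let $B\in[l,\frac32l]$ be independent of $\Theta$. Among all priors with a density bounded by $1/T$, the uniform prior on $[0,T]$ then has the smallest risk, whatever the cost.

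\subsection{Sharpness}

For the hitting time $\tau$ of a line with slope $r/2<l$, one has $l\E_l\tau/(r\E_r\tau)=l/(2l-r)$. This exceeds the constant $2$ of \eqref{E:ratio} exactly when $r>\frac32l$. The next proof turns that excess into a counterexample.

\begin{theorem}[Sharpness of the factor $3/2$]\label{T:sharp}
Let $\frac32l<r<2l$. There are $c,\Delta>0$ and a disorder time $\Theta$ with four values such that, for $B=l\Ind_{\{\Theta=0\}}+r\Ind_{\{\Theta>0\}}$,
\[
V(\Theta+\Delta\Ind_{\{\Theta>0\}},B)<V(\Theta,B).
\]
Consequently, for any $0<l\le r$, dispersive monotonicity holds for all costs and all models with magnitudes in $[l,r]$ if and only if $r\le\frac32l$.
\end{theorem}

\begin{proof}
Let $b=(l,r)$ and $p=(p_1,p_2)=\big(1/(l-r/2),\,2/r\big)$.

\medskip\noindent\emph{Step 1: an open-ended test.} For $w_1\ge0$ and $w_2>0$, let
\begin{align*}
u(w)&=\sup_\tau\big\{\P_0(\tau=\infty)-w_1\E_l\tau-w_2\E_r\tau\big\}\\
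&=\sup_\tau\E_0\Big[\Ind_{\{\tau=\infty\}}-\int_0^\tau|wL_t|\ud t\Big].
\end{align*}
This function is convex, non-increasing and non-negative. With $w^0=(0,r^2/2)$, we claim that
\begin{equation}\label{E:Q}
\delta^{-2}u(w^0+\delta\zeta)\to Q(\zeta):=\frac{((p\cdot\zeta)^-)^2}{2r^2}\qquad\text{as }\delta\downarrow0,
\end{equation}
locally uniformly in $\zeta\in[0,\infty)\times\R$.

Put $v(s)=\sup_{y\ge0}(1-e^{-ry}-sy)$. Then $v(s)=0$ exactly when $s\ge r=p\cdot w^0$, and $v(r-\varepsilon)\sim\varepsilon^2/(2r^2)$. The hitting times of the lines $y+rt/2$ give $u(w)\ge v(p\cdot w)$. On the other hand, Jensen's inequality and Wald's identity give
\begin{equation}\label{E:Wald}
\P_0(\tau=\infty)\le1-\exp(-r\E_r\tau/p_2),
\end{equation}
so $u(w)\le v(p_2w_2)$.

The set $\{u=0\}$ is therefore the region on and above the graph of a convex, non-increasing function of $w_1$. This function equals $r^2/2$ at $0$, and its slope is at least $-p_1/p_2$. We may restrict attention to rules that stop no later than when the second coordinate of $wL$ reaches $r^2/2$. That time has a finite mean under $\P_l$ and $\P_r$. Hence the result quoted in Section~\ref{S:emb} applies, and the entrance time $\tau_w$ of $wL$ into $\{u=0\}$ is optimal.

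Let $w\to w^0$ with $u(w)>0$, and choose $y>0$ so that $w^*=we^{by}$ lies on the graph. Then $y\to0$. On the line $Y_t=y+\beta t$ we have
\[
wL_t=\big(w_1^*e^{l(\beta-l/2)t},\ w_2^*e^{r(\beta-r/2)t}\big).
\]
For $\beta=r/2$ this point lies in $\{u=0\}$, so $\E_r\tau_w\le p_2y$.

Now fix $\beta\in(l/2,r/2)$ and $T_0<\infty$. On $(0,T_0]$, the second coordinate decreases at a rate bounded away from zero, while the first increases at a rate $O(w_1^*)=o(1)$. So the point lies below the graph once $w$ is close to $w^0$. If $\sigma$ is the hitting time of this line, then $\tau_w\ge\sigma\wedge T_0$, and
\[
\E_l\tau_w\ge\E_l\sigma-\frac{\E_l\sigma^2}{T_0}
=\frac y{l-\beta}-\frac1{T_0}\Big(\frac y{(l-\beta)^3}+\frac{y^2}{(l-\beta)^2}\Big).
\]
As $\beta$ and $T_0$ are arbitrary, $\E_l\tau_w\ge(1-o(1))p_1\E_r\tau_w/p_2$. Together with \eqref{E:Wald}, this gives $u(w)\le v(p\cdot w-o(w_1))$, and \eqref{E:Q} follows.

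\medskip\noindent\emph{Step 2: choice of parameters.} For $\alpha,\rho>0$, put
\begin{gather*}
\zeta^0=(1,\alpha),\qquad \eta_0=\frac{r^2\rho^2}{2(1+\alpha)},\qquad d=\rho p+(\eta_0,\eta_0),\\
\varsigma=ld_1+\alpha rd_2,\qquad\gamma=2(1+\alpha)/\varsigma^2 .
\end{gather*}
As $\rho\to0$, we have $rd_2/(ld_1)\to(2l-r)/l<\frac12$. We can therefore fix a small $\alpha$, then a small $\rho$, and then $m$ slightly larger than $-1/\gamma$, such that
\begin{equation}\label{E:choice}
\tfrac12l^2d_1^2\gamma e^{-\gamma m-1}=\frac{(1+\alpha)\,e^{-\gamma m-1}}{\big(1+\alpha rd_2/(ld_1)\big)^2}>1 .
\end{equation}

Let $\eta=\delta\eta_0$ and $A=r^2/2+\delta A'$, and define
\[
H(s,z)=\E_0\big[u(zL_{\eta-s}+(0,A))\big]-|z|(\eta-s),\qquad 0\le s\le\eta .
\]
The variable under the expectation is at most $v(p_2A)=O(\delta^2)$. So \eqref{E:Q} yields, locally uniformly in $(s,\zeta,A')$,
\begin{equation}\label{E:H}
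\delta^{-2}H(\delta s,\delta\zeta)\to Q(\zeta+(0,A'))-|\zeta|(\eta_0-s).
\end{equation}
Define $A_0$ by $p\cdot\zeta^0+p_2A_0=-r^2\rho$. At $(0,\zeta^0,A_0)$, the limit vanishes and is strictly decreasing in $A'$. Hence we may choose $A'=A'(\delta)\to A_0$ so that
\[
H(0,\delta\zeta^0)=m\delta^3 .
\]
When convex functions converge to a differentiable function, their subgradients converge to its gradient \cite[Theorem 24.5]{R}. Thus, for any choice of subgradients $\nabla H$ in $z$,
\begin{equation}\label{E:grad}
-\delta^{-1}\nabla H(\delta s,\delta\zeta)\to d-(s,s)\qquad\text{as }(\delta,\zeta)\to(0,\zeta^0),
\end{equation}
uniformly in $s\in[0,\eta_0]$.

\medskip\noindent\emph{Step 3: a boundary layer.} Let $Z=zL$ and
\[
\Gamma(z)=\sup_{\tau\le\eta}\E_0\Big[u(Z_\eta+(0,A))\Ind_{\{\tau=\eta\}}-\int_0^\tau|Z_s|\ud s\Big].
\]
For $s<\eta$, the process $N_s=H(s,Z_s)$ is a smooth function of $(s,Y_s)$, and
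\[
\mathrm dN_s=|Z_s|\ud s+bZ_s\cdot\nabla H(s,Z_s)\ud Y_s.
\]
Since $N_\eta\ge0$, optional sampling gives $\Gamma(z)=N_0+\sup_{\tau\le\eta}\E_0[N_\tau^-]$.

Suppose that $z/\delta\to\zeta^0$ and $\delta^{-3}N_0\to m'$. By \eqref{E:grad}, the process $\delta^{-3}N_{\delta^2t}$ converges in law to $m'+(1+\alpha)t+\varsigma W_t$. Stopping when it is first at or below $-1/\gamma$ shows that
\begin{equation}\label{E:low}
\liminf\delta^{-3}\Gamma(z)\ge m'+\phi(m'),\qquad
\phi(x):=\begin{cases}e^{-\gamma x-1}/\gamma,&x\ge-1/\gamma,\\-x,&x<-1/\gamma.\end{cases}
\end{equation}

For an upper bound, let $z=\delta\zeta^0$ and $0<\gamma'<\gamma$. By \eqref{E:grad} and It\^o's formula, $\exp(-\gamma'\delta^{-3}N)$ is a supermartingale, for small $\delta$, until $Z/\delta$ leaves a small fixed neighbourhood of $\zeta^0$. The probability of leaving before time $\eta$ is exponentially small in $1/\delta$, and $N^-\le\eta|Z|$. So this event contributes $o(\delta^3)$. Using $x^-\le e^{-\gamma'x-1}/\gamma'$ and letting $\gamma'\uparrow\gamma$, we obtain
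\begin{equation}\label{E:up}
\limsup\delta^{-3}\Gamma(\delta\zeta^0)\le m+\phi(m).
\end{equation}

\medskip\noindent\emph{Step 4: the two models.} Give the pairs (time, magnitude)
\[
(0,l),\qquad(T,r),\qquad(T+\eta,r)
\]
the weights $\delta$, $\alpha\delta$ and $A$. Form $Z$ from these weights as in \eqref{E:Z}, and let
\[
G(T)=\sup_\tau\E_0\Big[\Ind_{\{\tau=\infty\}}-\int_0^\tau|Z_t|\ud t\Big].
\]
By dynamic programming, $G(0)=\Gamma(\delta\zeta^0)$ and $G(T)\ge\E_0[\Gamma(\delta L^1_T,\alpha\delta)]-\delta T$.

Take $T=\theta\delta^2$ and write $Y_T=\delta W_\theta$. By \eqref{E:grad},
\[
\delta^{-3}H\big(0,(\delta L^1_T,\alpha\delta)\big)\to m-ld_1W_\theta.
\]
Since $\Gamma\ge0$, Fatou's lemma together with \eqref{E:low} and \eqref{E:up} gives
\[
\liminf_{\delta\to0}\delta^{-3}\big(G(\theta\delta^2)-G(0)\big)\ge\E[\phi(m-ld_1W_\theta)]-\phi(m)-\theta .
\]
The right side equals $\theta\big(\frac12l^2d_1^2\phi''(m)-1\big)+o(\theta)$, which is positive for small $\theta$ by \eqref{E:choice}. Fix $\theta$ and $\delta$ with $G(\theta\delta^2)>G(0)$.

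Finally, divide the three weights by $c$, add the pair $(t_4,r)$ with weight $1$ at $t_4=T+\eta+M$, and normalise. We claim that the minimal risk of this model tends to $1-G(T)$ as $c,M\to\infty$. Indeed, only rules $\tau\le t_4$ with risk at most $1$ matter. Their risk is
\[
\P_0(\tau<t_4)+\E_0\int_0^\tau|Z_t|\ud t+O(1/c).
\]
Truncating any rule at $t_4$ gives the upper bound. For the lower bound, prolong $\tau$ on $\{\tau=t_4\}$ until $Y_t-Y_{t_4}$ hits $y+r(t-t_4)/2$. This adds at most $e^{-ry}$ to the alarm probability. It adds at most $p_1y\,\E_0[|Z_{t_4}|;\tau=t_4]=O(y/M)$ to the integral term, because that term is at least $M\,\E_0[|Z_{t_4}|;\tau=t_4]$. Taking $y=\sqrt M$ proves the claim.

Thus, for large $c$ and $M$, the model with $T=\theta\delta^2$ has a strictly smaller risk than the one with $T=0$. By Lemma~\ref{L:cont}, we may replace $T=0$ by a small positive $T$.
\end{proof}

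The models just constructed have $\mu^0\ne\mu^1$. Monotonicity can also fail for an independent magnitude, by a different mechanism. Postponing a costly part of the prior allows an earlier alarm to pre-empt it.

\begin{theorem}[Failure for an independent magnitude]\label{T:indep}
There are $\Theta_1$ and $\Theta_2=\Theta_1+M\Ind_{\{\Theta_1>0\}}$, $M>0$, and a positive two-valued $B$ independent of them, such that $V(\Theta_2,B)<V(\Theta_1,B)$ for $c=1$.
\end{theorem}

\begin{proof}
Let $k\to\infty$, $N=e^{k^4}$ and $M=kN^2$. Let $B=1/N$ with probability $k^2/(8N^2)$, and $B=1$ otherwise. Let $\Theta_1$ equal $0$ with probability $k^{-2}$, be uniform on $(0,N)$ with probability $k^{-4}/4$, and equal $M$ otherwise.

For $\Theta_2$, use the rule $\tau_1\wedge\tau_2\wedge\tau_3\wedge2M$. Here $\tau_1$ and $\tau_2$ are the hitting times of the lines $N\log2+t/(2N)$ and $k+t/2$. The time $\tau_3$ is the first $t$ at which $Y_t-Y_s\ge k^4+k+(t-s)/2$ for some $s\le t$ in $\{M,M+1,\dots,M+\lceil N\rceil\}$. The false alarm probability is at most $\frac12+o(1)$. The atom at $0$ contributes a delay of at most $\frac14\log2+2/k$. The uniform part contributes at most
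\[
\tfrac14k^{-4}\,\P_0(\tau_1>M)(1+2k^4+2k)+\tfrac1{32k}\to\tfrac14 .
\]
So $\limsup V(\Theta_2,B)\le\frac34+\frac14\log2<1$.

For $\Theta_1$, take any rule $\tau\le M$ with risk at most $1$. Put $\rho=\P_0(\tau>N)$ and $\alpha=\P_0(N<\tau<M)$. We bound three disjoint parts of the risk, uniformly in $\tau$.

First, the false alarm probability is at least $1-\rho+\alpha-o(1)$.

Second, we treat the uniform part by the change-of-measure argument of \cite{Lai}. Let $\P^\theta$ correspond to a disorder of size $1$ at time $\theta$, and let $h=2k^4-4k^3$. Under $\P^\theta$, the log-likelihood ratio at time $\theta+h$ exceeds $k^4-k^3$ with probability at most $2k^{-2}$. Hence
\[
\P^\theta(\theta\le\tau\le\theta+h)\le Ne^{-k^3}\P_0(\theta\le\tau\le\theta+h)+2k^{-2}.
\]
The average of the right side over $\theta\in(0,N)$ tends to zero, while $\P^\theta(\tau\ge\theta)\ge\rho$. The uniform part therefore contributes a delay of at least $\rho/2-o(1)$.

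Third, the event $\{\Theta_1=0,\,B=1/N\}$ contributes the delay $\mathcal I/4$, where $\mathcal I=\E_{1/N}\tau/(2N^2)$ is the relative entropy of $\P_{1/N}$ with respect to $\P_0$ on $\mathcal F_\tau$. In particular, $\P_{1/N}(\tau=M)\le8/k$. Also $\P_{1/N}(\tau>N)=\rho+o(1)$, since the two laws on $[0,N]$ differ by $O(N^{-1/2})$ in total variation. Apply the inequality $\mathcal I\ge\E_{1/N}\psi-\E_0[e^\psi-1]$ with $\psi=(\log4)\Ind_{\{N<\tau<M\}}-\Ind_{\{\tau=M\}}$. It gives
\[
\mathcal I\ge(\log4+1-e^{-1})\rho-4\alpha-o(1)\ge2\rho-4\alpha-o(1).
\]
The three parts add up to at least $1-o(1)$, so $V(\Theta_1,B)\to1$.
\end{proof}

\begin{remark}
Theorems~\ref{T:main} and \ref{T:indep} show that, within the subclass of independent magnitudes, the critical ratio $r/l$ is finite and at least $3/2$. We do not know its value.
\end{remark}

\subsection{Monotonicity in the intensity}

We now return to the setting of \cite{EV}. Fix magnitudes $b_1,\dots,b_n\in[l,\frac32l]$ and a law $\mu^1$ on them. Intensities $\lambda$ are assumed to be continuous and strictly positive, with $\Lambda(t)=\int_0^t\lambda(s)\ud s\to\infty$.

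Let $V^\lambda(t,\pi)$ be the Markovian value function. It is the minimal risk when $\P(\Theta=0,B=b_i)=\pi_i$ and, given $\Theta>0$, the time $\Theta$ has intensity $\lambda(t+\cdot)$ and $B$ is independent of it with law $\mu^1$. For two intensities, the map $\varphi=\Lambda_2^{-1}\circ\Lambda_1$ matches equal quantiles.

\begin{theorem}[Comparison at equal quantiles]\label{T:int}
The following statements are equivalent.
\begin{enumerate}
\item $\lambda_1(t)\ge\lambda_2(\varphi(t))$ for all $t\ge0$.
\item $V^{\lambda_1}(t,\pi)\le V^{\lambda_2}(\varphi(t),\pi)$ for all $t$, $\pi$ and $c$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first statement says that $\varphi'\ge1$. The map $s\mapsto\varphi(t+s)-\varphi(t)$ fixes $0$ and carries the first model to the second. So Theorem~\ref{T:main} gives the second statement.

For the converse, it suffices to show that $c(1-V^\lambda(t,0))\to\lambda(t)/2$ as $c\to\infty$. We may take $t=0$. If $f$ is the density of $\Theta$, then \eqref{E:Z} reads
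\[
1-V^\lambda(0,0)=\sup_\tau\E_0\int_0^\tau(f(s)-c|Z_s|)\ud s.
\]
The rule $\tau=1/c$ gives the lower bound. For the upper bound, split according to whether $\tau\le1$:
\[
c(1-V^\lambda(0,0))\le\int_0^c\E_0\big(f(x/c)-c|Z_{x/c}|\big)^+\ud x+c\,\E_0\Big(1-c\int_{1/2}^1|Z_s|\ud s\Big)^+ .
\]
Jensen's inequality gives $\E_0|Z_s|^{-2}\le Cs^{-2}$ for $s\le1$. Since $(a-y)^+\le a^3/y^2$ for $a,y>0$, the last term is $O(1/c)$, and the first integrand is bounded by a multiple of $1\wedge x^{-2}$. That integrand tends to $\lambda(0)(1-x)^+$, whose integral is $\lambda(0)/2$.
\end{proof}

\begin{corollary}[Comparison at equal times]
If $\lambda_1\ge\lambda_2$ and one of the two is non-increasing, then $V^{\lambda_1}\le V^{\lambda_2}$. If both are increasing, this can fail, for any known magnitude and any cost.
\end{corollary}

\begin{proof}
It suffices to compare the values at time $0$. We have $\varphi(s)\ge s$, so either monotonicity assumption gives $\lambda_1(s)\ge\lambda_2(\varphi(s))$. This is the observation of \cite{BK}. Now apply Theorem~\ref{T:int}.

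For the second claim, let $\pi=0$, $\lambda_2(t)=1/N+Nt^{N-1}$ and $\lambda_1=1+\lambda_2$. As $N\to\infty$, we have $\Theta_2\to1$ and $\Theta_1\to1\wedge E$ in law, where $E$ is standard exponential. The first limit has risk $0$. By \eqref{E:Z}, the second has risk at least
\[
\E_0\Big[\min\Big\{e^{-1/2},\ c\int_0^{1/2}|Z_s|\ud s\Big\}\Big]>0.
\]
Lemma~\ref{L:cont} gives $V^{\lambda_1}(0,0)>V^{\lambda_2}(0,0)$ for large $N$.
\end{proof}

Our last result concerns the optimal strategy. It shows that an ageing system requires ever stronger posterior evidence before an alarm is raised.

\begin{corollary}[Monotone stopping boundary]
If $\lambda$ is non-decreasing, then $V^\lambda(t,\pi)$ is non-increasing in $t$, and the stopping set $\{\pi:V^\lambda(t,\pi)=1-|\pi|\}$ shrinks with time. For a known magnitude, the optimal threshold for the posterior probability is thus non-decreasing. If $\lambda$ is non-increasing, all three conclusions are reversed.
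\end{corollary}

\begin{proof}
Let $\lambda$ be non-decreasing and $s<t$. For $\lambda_1=\lambda(t+\cdot)$ and $\lambda_2=\lambda(s+\cdot)$, we have
\[
\Lambda(s+\varphi(x))-\Lambda(s)=\Lambda(t+x)-\Lambda(t).
\]
Hence $s+\varphi(x)\le t+x$, and so $\lambda_2(\varphi(x))\le\lambda_1(x)$. Theorem~\ref{T:int} gives $V^\lambda(t,\pi)\le V^\lambda(s,\pi)$. For non-increasing $\lambda$, exchange the roles of $s$ and $t$.
\end{proof}

\end{document}
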